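# Causal Noisy Cancellation and the High-SNR Sum Capacity of a One-Sided Cognitive Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first consider a transmitter that tries to cancel an interference which it observes strictly causally and in Gaussian noise. We find the minimum entropy of the residual signal, over all cancellation rules and all interferences that carry a given amount of information. We then consider the full-duplex Gaussian causal cognitive interference channel, with independent noises and jointly designed codes. When the secondary user does not interfere with the primary receiver, capacity was known to within a constant gap. We show that for all fixed noise variances the sum capacity of this channel is

$$\frac12\log\Big[(\sqrt P+\sqrt Q)^2\max\Big\{\frac1{N_B},\ \frac1{N_C}+\frac1{N_D}\Big\}\Big]+o(1)$$

as the secondary and primary powers $P$ and $Q$ grow. Here $N_B,N_C,N_D$ are the noise levels at which the primary receiver, the secondary transmitter and the secondary receiver hear the primary signal. If the primary receiver is distant and weakly interfered, and $N_D\ll Q\ll P$, we obtain the entire capacity region to within a vanishing gap. The sum capacity result extends to $k$ listening transmitters. With equal noise levels, every scheme in which they act only on reliably decoded messages, as in decode-and-forward with dirty paper coding, loses at least $\frac12\log(k+1)$ at high power.

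## I. INTRODUCTION

Suppose that a receiver observes

$$Y_i=X_i+S_i+Z_{D,i},\qquad i=1,\dots,n, \tag{1}$$

where $\mathbf X$ comes from its own transmitter, $\mathbf S$ is interference, and $\mathbf Z_D$ is white Gaussian noise of variance $N_D$. The transmitter overhears

$$M_i=S_i+Z_{C,i} \tag{2}$$

in independent white Gaussian noise of variance $N_C$, and may use $M_i$ from time $i+1$ on.

Peng and Rajan [1] showed that *noncausal* observations of a white Gaussian interference at the two ends of a link combine by adding their inverse noise variances. We find a law of the same kind under strict causality, in which the receiver's observation is the channel output itself. Put

$$N_0=\Big(\frac1{N_C}+\frac1{N_D}\Big)^{-1}. \tag{3}$$

An interference that carries $J$ nats per symbol can be reduced to the entropy equivalent of a white noise of power $N_0(e^{2J}-1)$, if its waveform is suitably chosen. No waveform and no cancellation rule do better.

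We then turn to the cognitive network of [1]. The interference, of power $Q$, is the signal of a primary transmitter (node $A$). It sends at rate $R_1$ to a primary receiver (node $B$), which observes

$$Y_{B,i}=S_i+cX_i+Z_{B,i} \tag{4}$$

in independent white Gaussian noise of variance $N_B$. The secondary transmitter (node $C$) observes (2) and sends with power $P$ and rate $R_2$ to its receiver (node $D$), which observes (1). The network of [1] is the one-sided case $c=0$.

With $C(x)=\frac12\log(1+x)$, the secondary rate is $C(P/(N_D+Q))$ if a white primary signal is treated as noise, and it never exceeds $C(P/N_D)$. The question raised in [1] is where, between these two values, a transmitter can operate when it has to learn $\mathbf S$ over the air. Our answer is in terms of

$$N_*=\min\{N_B,N_0\},\qquad q=N_*(e^{2R_1}-1). \tag{5}$$

If $c=0$ or $N_B\ge N_D$, we prove that every achievable pair satisfies

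$$R_2\le C\bigg(\frac{(\sqrt P+\sqrt{Q-q})^2}{N_D+q}\bigg). \tag{6}$$

For fixed $N_C/N_D$ and $R_1\le C(Q/N_B)$, we attain this bound with a vanishing gap in both rates whenever

$$1\ll \frac{Q}{N_D+q}\ll \frac P{N_D},\qquad c^2(P+Q)\ll Q .$$

The capacity results in the abstract follow from this.

The scheme does more than decode the primary message and precode against it. Node $A$ embeds a geometrically growing signal in its codeword. Nodes $C$ and $D$ then jointly implement its optimal predictor, although neither has the other's observation. Unlike the protocol of [1], this requires a full-duplex node $C$ and a primary code designed for the purpose.

## II. CAUSAL NOISY CANCELLATION

### A. System Model

All signals are real, logarithms are natural, and the noise variances $N_B,N_C,N_D$ are positive and finite. We write $M^{i}=(M_1,\dots,M_i)$.

In this section there is no secondary message. The interference $\mathbf S$ is any random vector independent of the noises, and $X_i=f_i(M^{i-1})$. Both have finite second moments.

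Let $\mathbf V=\mathbf S+\mathbf Z_D$, so that $\mathbf Y=\mathbf X+\mathbf V$. The weights $\alpha_C=N_0/N_C$ and $\alpha_D=N_0/N_D$ sum to one. Define

$$\mathbf U=\alpha_C\mathbf M+\alpha_D\mathbf V=\mathbf S+\mathbf Z_0 .$$

The variance of $Z_{0,i}$ is $N_0$, and so is its covariance with each of $Z_{C,i}$ and $Z_{D,i}$. This gives the following property.

**(★)** $\mathbf U=\mathbf S+\mathbf Z_0$, where $\mathbf Z_0$ is white Gaussian of variance $N_0$ and independent of $\mathbf S$. The differences $\Delta_i=(M_i-U_i,\ V_i-U_i)$ form an i.i.d. Gaussian sequence independent of $(\mathbf S,\mathbf Z_0)$.

In particular, $V_i-U_i$ has variance $N_D-N_0$. We measure the information carried by the interference by

$$J=\frac1nI(\mathbf S;\mathbf U)=\frac1nI(\mathbf S;\mathbf M,\mathbf V),\qquad q_J=N_0(e^{2J}-1).$$

### B. Related Work

Costa [2] showed that Gaussian interference known noncausally at the transmitter costs no rate. His dirty paper coding (DPC) underlies the cognitive radio results of [3], [4]. Causal learning of a randomly generated primary codeword is studied in [1], [5].

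When both codes may be designed, (1), (2) and (4) form the interference channel with unilateral source cooperation. Outer bounds were given by Høst-Madsen [6], Tuninetti [7], and Prabhakaran and Viswanath [8]. The general inner bounds of [9] and [10, Cor. 1] combine rate splitting, partial decode-and-forward and binning.

The closest result is that of Cardone, Tuninetti, Knopp and Salim [11]. For $c=0$, which they call the S-channel, they found the capacity region of the complex channel to within 2 bits. In our notation, their sum-rate bound [11, eq. (4e)] has the high-power form

$$\frac12\log\Big[(\sqrt P+\sqrt Q)^2\Big(\frac1{N_C}+\max\Big\{\frac1{N_B},\frac1{N_D}\Big\}\Big)\Big]. \tag{7}$$

Theorem 3 shows that for $c=0$ this is asymptotically tight exactly when $N_B\ge N_D$, and gives the correct value otherwise. It also shows that when $N_B>N_0$, no choice of auxiliary variables makes those decoding-based inner bounds optimal.

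Several of our tools are classical. The entropy power inequality (EPI) is used in the manner of the converses in [12], [13]. Geometrically growing signals are familiar from feedback coding [14], [15]. Splitting a linear estimator into locally computed parts goes back to decentralized control [16], and causal linear processing at an overhearing node appears in linear relaying [17]. Block Markov superposition with backward decoding follows [18]. We use the vector and conditional EPI and the packing lemma as given in [19].

### C. Minimum Residual Entropy

**Theorem 1.** *For every interference $\mathbf S$ and every strictly causal rule as in Sec. II-A,*

$$\frac1n h(\mathbf Y)\ \ge\ \frac12\log 2\pi e\,(N_D+q_J). \tag{8}$$

*For every $n\ge1$ and $J\ge0$, equality holds for a Gaussian $\mathbf S$ of rank at most one and a linear rule.*

*Remark:* With $\mathbf X=0$, an interference that the receiver can decode acts, in entropy, like white noise of power $N_D(e^{2J}-1)$. Listening replaces $N_D$ by $N_0$. This is a gain even when the transmitter hears the interference less well than the receiver does.

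*Proof:* We first prove the bound. Both $Y^{i-1}$ and $X_i$ are functions of $(U^{i-1},\Delta^{i-1})$. By (★), $\Delta^{i-1}$ is independent of $(V_i,U^{i-1})$. Therefore

$$h(Y_i|Y^{i-1})\ge h(Y_i|U^{i-1},\Delta^{i-1})=h(V_i|U^{i-1}).$$

Since $V_i-U_i$ is Gaussian and independent of $\mathbf U$, the conditional EPI gives

$$e^{2h(V_i|U^{i-1})}\ge e^{2h(U_i|U^{i-1})}+2\pi e(N_D-N_0).$$

The average of $h(U_i|U^{i-1})$ over $i$ is $\frac1nh(\mathbf U)=J+\frac12\log2\pi eN_0$. The function $t\mapsto\frac12\log(e^{2t}+s)$ is convex for $s\ge0$, so

$$\frac1nh(\mathbf Y)\ge\frac1n\sum_{i=1}^nh(V_i|U^{i-1})\ge\frac12\log2\pi e\,(N_0e^{2J}+N_D-N_0). \tag{9}$$

This is (8). The joint law of the noises entered only through (★).

### D. Achievability of the Minimum

*Interference:* Let $a=e^J$ and $\Theta\sim\mathcal N(0,1)$. Take $\mathbf S=\mathbf v\Theta$, where

$$v_i=\sqrt{q_J}\,a^{i-1},\qquad\text{so that}\qquad 1+\frac1{N_0}\sum_{j\le i}v_j^2=a^{2i}. \tag{10}$$

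Then $I(\mathbf S;\mathbf U)=\frac12\log a^{2n}=nJ$, as required. Also $\operatorname{Var}(\Theta|U^{i-1})=a^{-2(i-1)}$, so $\operatorname{Var}(S_i|U^{i-1})=q_J$ for every $i$.

The predictor is $E[S_i|U^{i-1}]=(L\mathbf U)_i$. Here $L$ is strictly lower triangular, with $L_{ij}=(a^2-1)a^{j-i}$ for $j<i$.

*Cancellation rule:* The transmitter sends

$$\mathbf X=H\mathbf M,\qquad H=-\alpha_C(I-\alpha_DL)^{-1}L. \tag{11}$$

The matrix $H$ is strictly lower triangular, so the rule is strictly causal.

*Residual signal:* From (11),

$$(I-\alpha_DL)\mathbf Y=-\alpha_CL\mathbf M+\mathbf V-\alpha_DL\mathbf V=\mathbf V-L\mathbf U. \tag{12}$$

By (★), the $i$th entry on the right is $V_i-E[V_i|M^{i-1},V^{i-1}]$. It is a function of $(M^i,V^i)$ and is independent of $(M^{i-1},V^{i-1})$. The entries are thus independent Gaussians, each of variance $N_D+q_J$.

Since $\det(I-\alpha_DL)=1$, the covariance matrix $\Gamma$ of $\mathbf Y$ satisfies

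$$\det\Gamma=(N_D+q_J)^n. \tag{13}$$

Hence (8) holds with equality. $\square$

In (12), the transmitter supplies its share $\alpha_CL\mathbf M$ of the prediction and the receiver supplies $\alpha_DL\mathbf V$. The receiver can only filter $\mathbf Y$, not $\mathbf V$. The inverse in (11) corrects for this in advance.

### E. Special Cases

*Two symbols:* Let $N_C=N_D=1$, $n=2$ and $a=3$. Then $\mathbf S=(2\Theta,6\Theta)$, $\mathbf X=(0,-\frac43M_1)$, and

$$\Gamma=\begin{pmatrix}5&20/3\\20/3&125/9\end{pmatrix},\qquad\det\Gamma=25. \tag{14}$$

Without cancellation the determinant is $41$.

*Several listening transmitters:* Let transmitter $j=1,\dots,k$ observe only $\mathbf M_j=\mathbf S+\mathbf Z_j$, with independent noises of variances $N_j$. Let $\mathbf X$ be the sum of their signals. Define

$$\frac1{N_0}=\frac1{N_D}+\sum_{j=1}^k\frac1{N_j},\qquad \alpha_j=\frac{N_0}{N_j},\qquad \mathbf U=\alpha_D\mathbf V+\sum_j\alpha_j\mathbf M_j, \tag{15}$$

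again with $\alpha_D=N_0/N_D$.

Property (★) holds with $\Delta_i$ listing all $k+1$ differences. So (8) holds, even if the transmitters pool their observations. Conversely, (12) and (13) hold if transmitter $j$ sends $H_j\mathbf M_j$, where $H_j=-\alpha_j(I-\alpha_DL)^{-1}L$. The minimum is therefore attained without any exchange of observations.

## III. APPLYING THE CANCELLATION TO A COGNITIVE CHANNEL

Nodes $A$ and $C$ have independent uniform messages $W_1$ and $W_2$. Node $A$ sends $\mathbf S(W_1)$ and node $C$ sends $X_i=f_i(W_2,M^{i-1})$, subject to $E\|\mathbf S\|^2\le nQ$ and $E\|\mathbf X\|^2\le nP$. Node $B$ decodes $W_1$ from $\mathbf Y_B$, and node $D$ decodes $W_2$ from $\mathbf Y$. A pair is achievable if it is a limit of rate pairs with vanishing average error probability.

Any real gains with nonzero $h_{AB},h_{AC},h_{AD},h_{CD}$ reduce to this form by scaling. With unit physical noises and transmit powers $P_A,P_C$, we have $N_D=1$ and

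$$Q=h_{AD}^2P_A,\quad P=h_{CD}^2P_C,\quad N_B=\frac{h_{AD}^2}{h_{AB}^2},\quad N_C=\frac{h_{AD}^2}{h_{AC}^2},\quad c=\frac{h_{CB}h_{AD}}{h_{AB}h_{CD}}.$$

With $q$ as in (5), write

$$N=N_D+q,\qquad \Pi=(\sqrt P+\sqrt Q)^2,\qquad \bar R_2=\frac12\log\frac{\Pi+N_D}{N}.$$

**Theorem 2.** *Suppose that $c=0$ or $N_B\ge N_D$.*

*(a) Every achievable pair $(R_1,R_2)$ satisfies $q\le Q$ and (6). In particular, $R_2\le\bar R_2$.*

*(b) For every $\varepsilon>0$ there is a $K$, depending only on $\varepsilon$ and $N_C/N_D$, with the following property. If $0\le R_1\le C(Q/N_B)$ and*

$$K\le\frac QN\le\frac{P}{KN_D},\qquad c^2(P+Q)\le\frac QK, \tag{16}$$

*then $\big((R_1-\varepsilon)^+,\ \bar R_2-\varepsilon\big)$ is achievable.*

*Remark:* Let $c=0$ and $N_B=N_D$, fix $0<R_1<C(Q/N_D)$, and take $N_C$ and $P$ large. The third rate expression in [1, Thm. 2] then tends to $C(P/N_D)$ as the primary block length grows. This exceeds (6), so that expression cannot hold in this limit.

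### A. Outer Bound

Take a sequence of codes with vanishing error probability. Let $\eta_n\to0$ bound the terms from Fano's inequality. Define $J$ and $q_J$ from the primary signal as in Sec. II-A.

*Step 1: $\liminf q_J\ge q$.* There are three cases.

1. Let $N_B\ge N_D$. The output $\mathbf Y_B$ is a function of $(W_2,\mathbf M,\mathbf S+\mathbf Z_B)$, and $W_2$ is independent of $W_1$ and the noises. Hence
$$n(R_1-\eta_n)\le I(\mathbf S;\mathbf M,\mathbf S+\mathbf Z_B)\le I(\mathbf S;\mathbf M,\mathbf V)=nJ.$$
Here $N_*=N_0$, so the claim follows.

2. Let $c=0$ and $N_B\ge N_0$. Then $n(R_1-\eta_n)\le I(\mathbf S;\mathbf S+\mathbf Z_B)\le I(\mathbf S;\mathbf U)=nJ$, and again $N_*=N_0$.

3. Let $c=0$ and $N_B<N_0$. Then $\mathbf U$ is distributed as $\mathbf Y_B$ plus independent Gaussian noise of variance $N_0-N_B$. The vector EPI gives
$$N_0e^{2J}\ge N_Be^{2(R_1-\eta_n)}+N_0-N_B.$$
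That is, $q_J\ge N_B(e^{2(R_1-\eta_n)}-1)$, and here $N_*=N_B$.

*Step 2: the received power.* Let $\hat S_i=E[S_i|U^{i-1}]$ and $\sigma^2=\frac1nE\|\mathbf S-\hat{\mathbf S}\|^2$. The Gaussian entropy bound and concavity give

$$\frac1n\sum_ih(V_i|U^{i-1})\le\frac12\log2\pi e(N_D+\sigma^2).$$

Comparison with (9) yields $q_J\le\sigma^2\le Q$. It follows that $q\le Q$ and $E\|\hat{\mathbf S}\|^2\le n(Q-q_J)$.

The input $X_i$ is a function of $(W_2,U^{i-1},\Delta^{i-1})$, and $(W_2,\Delta^{i-1})$ is independent of $(\mathbf S,\mathbf U)$. So $E[X_iS_i]=E[X_i\hat S_i]$. By the Cauchy–Schwarz inequality,

$$\frac1nE\|\mathbf Y\|^2\le N_D+P+Q+2\sqrt{P(Q-q_J)}.$$

*Step 3: the secondary rate.* Theorem 1 applies for each value of $W_2$. Therefore

$$R_2-\eta_n\le\frac{h(\mathbf Y)-h(\mathbf Y|W_2)}n\le\frac12\log\frac{N_D+P+Q+2\sqrt{P(Q-q_J)}}{N_D+q_J}.$$

The right side is continuous and decreasing in $q_J$. At $q_J=q$ it equals the right side of (6) and is at most $\bar R_2$. Step 1 now proves (a). $\square$

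### B. Achievability of the Outer Bound

Scale all signals so that $N_D=1$. Then $N_*\le N_0<1$. Fix $0<\delta<1/10$. In this subsection, $o(1)$ denotes a term that vanishes as $K\to\infty$, with $\delta$ and $N_C$ fixed, uniformly over all other parameters allowed by the theorem.

The primary message has two parts. A private part is sent with the waveform (10) and is never decoded by node $D$. A common part is decoded by all nodes, and lets the two transmitters add coherently.

*Rate splitting:* Define $q'$, $r$ and $\lambda$ by

$$q'=\min\{q,1/\delta\}=N_*(e^{2r}-1),\qquad\lambda=e^{-2(R_1-r)}=\frac{N_*+q'}{N_*+q}.$$

The private and common rates are

$$R_p=(r-2\delta)^+,\qquad R_c=(R_1-r-2\delta)^+ .$$

Their sum is at least $R_1-4\delta$. Unless both vanish, it is at most $R_1-2\delta$. A message of rate zero needs no decoding.

We will use

$$\frac{1+q'}{\lambda}\le(1+\delta)N,\qquad\lambda\le\frac{1+1/\delta}{N}. \tag{17}$$

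The first inequality is trivial if $q'=q$. Otherwise it follows from $(1+q')/(N_*+q')\le1+\delta$ and $N_*+q\le N$. The second holds because $(x+q')/(x+q)$ is nondecreasing in $x$ and $N_*<1$.

Combining (16) and (17),

$$Q\ge K,\qquad P\ge K^2,\qquad 1/\lambda=o(1)\,Q,\qquad\lambda Q=o(1)\,P. \tag{18}$$

We treat $N_B\ge N_0$ first, so that $N_*=N_0$. The changes for $N_B<N_0$ are given at the end.

*Waveform and filter:* Fix an integer $\ell\ge\frac1{2\delta}\log(N_C/N_0)$. Take $\mathbf v$, $H$ and $\Gamma$ from Sec. II-D with length $\ell$ and $J=r$. Then $(\det\Gamma)^{1/\ell}=1+q'$.

The rate $r$ lies in the compact interval $[0,C(1/(\delta N_0))]$, and $\mathbf v$ and $H$ are continuous in $r$. So there is a constant $\kappa\ge1/\delta$, depending only on $\delta$ and $N_C$, that bounds the variance of every entry of $\mathbf v\Theta$ and of $H(\mathbf v\Theta+\mathbf Z_C)$.

*Powers:* Let

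$$Q_1=\tfrac12\delta Q,\qquad Q_2=\lambda(1-\delta)Q,\qquad Q_0=(1-\delta)Q-Q_2,$$

$$(P_0,P')=\begin{cases}\big(0,\ (1-\delta)P\big),&\lambda\ge\delta,\\ \big((1-3\delta)P,\ \lambda\Pi\big),&\lambda<\delta.\end{cases}$$

If $\lambda\ge\delta$, then (18) gives $Q=o(1)P$, so $\Pi=(1+o(1))P$. If $\lambda<\delta$, then $Q_0\ge(1-3\delta)Q$ and $\lambda\Pi\le(\sqrt\delta+o(1))^2P$. In both cases, for large $K$,

$$Q_0+Q_1+Q_2+\kappa<Q,\qquad P_0+P'+Q_2+\kappa<P, \tag{19}$$

$$(1-3\delta)\lambda\Pi\le P'\le\frac{\lambda\Pi}\delta,\qquad P'+(\sqrt{Q_0}+\sqrt{P_0})^2\ge(1-3\delta)\Pi. \tag{20}$$

*Random codebook generation:* Transmission takes place in frames $b=1,\dots,b_0+1$. A frame is an $\ell\times m$ array of channel uses, sent row after row. Frame $b$ has three new messages:

- a common message $t_b=(t_{b,1},\dots,t_{b,\ell})$, with $mR_c$ nats in each component;
- a private message $p_b$ of $\ell mR_p$ nats;
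- a secondary message $w_b$ of $\ell mR_2$ nats.

The messages $t_0,p_0,t_{b_0+1},p_{b_0+1}$ are fixed and known to all. For each frame, draw the following codewords independently, with i.i.d. centered Gaussian entries.

1. Arrays $\mathbf T(t_{b-1})$, $\mathbf G(t_{b-1},p_{b-1})$ and $\mathbf X'(t_{b-1},w_b)$ of size $\ell\times m$, with variances $1$, $Q_2$ and $P'$.
2. Rows $\mathbf F_i(t_{b,i})$ of length $m$ and variance $Q_1$, for $i=1,\dots,\ell$. They form an array $\mathbf F(t_b)$.
3. Rows $\boldsymbol\Theta(p_b)$ of length $m$ and variance $1$.

*Encoding:* In frame $b$, the two transmitters send

$$\begin{aligned}\mathbf S&=\sqrt{Q_0}\,\mathbf T+\mathbf G+\mathbf F+\mathbf v\boldsymbol\Theta,\\ \mathbf X&=\sqrt{P_0}\,\mathbf T-\mathbf G+\mathbf X'+H(\mathbf v\boldsymbol\Theta+\mathbf Z_C).\end{aligned} \tag{21}$$

Node $C$ can form its signal causally. It enters the frame knowing $(t_{b-1},p_{b-1})$, and hence $\mathbf T$ and $\mathbf G$. After row $i$ it decodes $t_{b,i}$ and subtracts $\mathbf F_i$, which leaves row $i$ of $\mathbf v\boldsymbol\Theta+\mathbf Z_C$. Since $H$ is strictly lower triangular, this row is needed only in later rows. After the last row, node $C$ decodes $p_b$.

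A node that is about to exceed its total energy budget falls silent. By (19) and the law of large numbers, this has vanishing probability when the decisions are correct.

*Decoding:* It suffices to bound the probability of each error in the system in which all earlier decisions are replaced by the true messages. Each step is then an application of the packing lemma over the $m$ columns, which are i.i.d. in the random ensemble.

A white Gaussian input of variance $x$, in Gaussian noise with column covariance $\Sigma$, has mutual information per channel use

$$\frac1{2\ell}\log\det(I+x\Sigma^{-1})\ge\max\Big\{\frac12\log\frac{x}{(\det\Sigma)^{1/\ell}},\ C\Big(\frac{\ell x}{\operatorname{tr}\Sigma}\Big)\Big\}. \tag{22}$$

The second bound follows from the convexity of $s\mapsto C(x/s)$.

**1) Node $C$.** It decodes $t_{b,i}$ reliably if $R_c<C(Q_1/(N_C+\kappa))$. This holds for large $K$, because $e^{2R_c}\le1/\lambda=o(1)Q$.

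It decodes $p_b$ reliably if $R_p<\frac1\ell C(\|\mathbf v\|^2/N_C)$. This holds because, by (10),

$$\frac1\ell C\Big(\frac{\|\mathbf v\|^2}{N_C}\Big)=\frac1{2\ell}\log\big(1+\alpha_C(e^{2r\ell}-1)\big)\ge r+\frac{\log\alpha_C}{2\ell}\ge r-\delta .$$

**2) Node $D$.** It works backward from the last frame. In frame $b$ it knows $t_b$ and subtracts $\mathbf F$. The terms $\mathbf G$ in (21) cancel, which leaves

$$(\sqrt{Q_0}+\sqrt{P_0})\mathbf T+\mathbf X'+\big[\mathbf v\boldsymbol\Theta+H(\mathbf v\boldsymbol\Theta+\mathbf Z_C)+\mathbf Z_D\big].$$

The bracket has i.i.d. $\mathcal N(0,\Gamma)$ columns and is independent of the codebooks for $\mathbf T$ and $\mathbf X'$. Node $D$ treats it as noise and decodes $(t_{b-1},w_b)$.

A candidate with the wrong $t_{b-1}$ has both of its codewords independent of the observation. A candidate with the right $t_{b-1}$ and the wrong $w_b$ has an independent $\mathbf X'$. By (22), decoding is reliable if

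$$R_2<\frac12\log\frac{P'}{1+q'},\qquad R_c+R_2<\frac12\log\frac{P'+(\sqrt{Q_0}+\sqrt{P_0})^2}{1+q'} .$$

By (17), (20) and $e^{2R_c}\le1/\lambda$, both conditions hold whenever

$$R_2<\frac12\log\frac{(1-3\delta)\Pi}{(1+\delta)N}. \tag{23}$$

**3) Node $B$.** We may assume $R_1>0$. Node $B$ also works backward. Knowing $(t_b,p_b)$, it subtracts $\mathbf F+(I+cH)\mathbf v\boldsymbol\Theta$, which leaves

$$(\sqrt{Q_0}+c\sqrt{P_0})\mathbf T+(1-c)\mathbf G+\big[c\mathbf X'+cH\mathbf Z_C+\mathbf Z_B\big].$$

The bracket has i.i.d. Gaussian columns and is independent of the codebooks for $\mathbf T$ and $\mathbf G$. Its average variance is at most $N_B'=N_B+c^2(P'+\kappa)$. As before, $(t_{b-1},p_{b-1})$ is decoded reliably if

$$R_p<C\Big(\frac{(1-c)^2Q_2}{N_B'}\Big),\qquad R_c+R_p<C\Big(\frac{(\sqrt{Q_0}+c\sqrt{P_0})^2+(1-c)^2Q_2}{N_B'}\Big). \tag{24}$$

By (16), (20) and the boundedness of $r$,

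$$e^{2R_1}c^2P'\le \frac{e^{2r}c^2\Pi}{\delta}=o(1)Q,\qquad e^{2R_1}c^2\kappa\le\frac{\kappa N}{N_0}=o(1)Q .$$

The assumption $R_1\le C(Q/N_B)$ therefore gives

$$N_B'\le(1+o(1))\frac{Q}{e^{2R_1}-1}.$$

Also $c=o(1)$ and $c\sqrt{P_0}=o(1)\sqrt Q$. For large $K$, the first argument of $C(\cdot)$ in (24) is thus at least

$$(1-2\delta)\lambda(e^{2R_1}-1)\ge(1-2\delta)(e^{2r}-1),$$

and the second is at least $(1-2\delta)(e^{2R_1}-1)$. Since $\frac12\log(1-2\delta)>-2\delta$, the right sides in (24) exceed $r-2\delta$ and $R_1-2\delta$. Node $B$ therefore decodes reliably.

*The case $N_B<N_0$:* Now $c=0$ and $N_*=N_B$. Take $\ell=1$, $\mathbf v=0$, $H=0$, $\kappa=1/\delta$, $Q_2=q'$ and $Q_0=(1-\delta)Q-q'$. The other powers are unchanged, and (19) and (20) still hold. Node $C$ neither decodes the private message nor sends $-\mathbf G$.

Nodes $C$ and $D$ treat $\mathbf G$ as noise. Their noise variances are $N_C+q'\le N_C+\kappa$ and $1+q'$. So the analysis of the common message at node $C$, and all of the analysis at node $D$, are unchanged. At node $B$, the right sides of (24) become $C(q'/N_B)=r$ and $C((1-\delta)Q/N_B)>R_1-2\delta$.

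*Conclusion of the proof:* For each $b_0$, the ensemble error probability vanishes as $m\to\infty$. Every code in the ensemble meets the power constraints, so good deterministic codes exist. Letting $b_0\to\infty$ removes the loss due to the last frame.

We achieve the primary rate $(R_1-4\delta)^+$ together with any $R_2$ satisfying (23). The right side of (23) is

$$\bar R_2-\frac12\log\frac{1+\delta}{1-3\delta}-o(1).$$

Choosing $\delta$ small and then $K$ large proves (b). $\square$

### C. Capacity at High SNR

We state the sum capacity for $k\ge1$ secondary transmitters, none of which interferes with node $B$. Transmitter $j$ has its own message and power $P_j$. It observes only $\mathbf M_j$, strictly causally, as in Sec. II-E. Node $D$ decodes all the secondary messages. The channel studied so far, with $c=0$, is the case $k=1$.

Call a sequence of codes *decoding-based* if, with probability tending to one, each secondary input sequence equals a fixed function of the messages. This includes every scheme in which the overheard signal is used only through reliably decoded parts of $W_1$, such as those of [9], [10, Cor. 1] and [11].

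**Theorem 3.** *Let $c=0$, and fix $k$ and the noise variances. Put $\Pi=(\sqrt Q+\sum_j\sqrt{P_j})^2$. As $\min\{Q,P_1,\dots,P_k\}\to\infty$, the sum capacity is*

$$C_{\rm sum}=\frac12\log\bigg[\Pi\,\max\Big\{\frac1{N_B},\ \frac1{N_D}+\sum_{j=1}^k\frac1{N_j}\Big\}\bigg]+o(1). \tag{25}$$

*At all powers, the sum rate of decoding-based codes is at most*

$$\frac12\log\bigg[(\Pi+N_D)\max\Big\{\frac1{N_B},\frac1{N_D},\frac1{N_1},\dots,\frac1{N_k}\Big\}\bigg]. \tag{26}$$

*Remark:* With $N_0$ as in (15), decoding-based codes are strictly suboptimal at high power whenever $N_B>N_0$. If all noise variances are equal, their asymptotic loss is at least $\frac12\log(k+1)$. This is 3 dB for one listener, and it is unbounded in $k$.

*Proof:* Use $N_0$ from (15). Let $P=(\sum_j\sqrt{P_j})^2$, and let $R_2$ be the total secondary rate.

**1) Converse.** The sum of the secondary inputs has power at most $P$, by Minkowski's inequality. For $c=0$, the proof in Sec. III-A needs only cases 2 and 3 of Step 1. It uses the joint law of the noises only through (★). It therefore gives $R_2\le\bar R_2$ here as well. Since $N\ge N_*+q=N_*e^{2R_1}$,

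$$R_1+R_2\le\frac12\log\frac{\Pi+N_D}{N_*}. \tag{27}$$

**2) Achievability for $k=1$.** Let $N_D=1$ and $\omega=\sqrt{\min\{P,Q\}}$. Choose $R_1$ so that $q=Q/\omega$. Then $q\to\infty$, $Q/N\to\infty$ and $Q/N\le\sqrt P$. So (16) eventually holds for every $K$. Also $R_1\le C(Q/N_B)$ once $\omega\ge N_B/N_*$.

Since $N_*e^{2R_1}/N\to1$, Theorem 2(b) gives sum rates within any $\varepsilon>0$ of (27) at sufficiently high power.

**3) Achievability for $k>1$.** Choose $R_1$ in the same way, and suppose that $P_1$ is the largest secondary power. By (17), $\lambda\to0$. Hence $P'=\lambda\Pi$ and $Q_2$ are both $o(P)$, and so $o(P_1)$.

In the scheme of Sec. III-B, let transmitter $j$ send

$$\sqrt{(1-3\delta)P_j}\;\mathbf T+H_j(\mathbf v\boldsymbol\Theta+\mathbf Z_j),$$

with $H_j$ from Sec. II-E. Transmitter 1 also sends $\mathbf X'-\mathbf G$ and carries the whole secondary rate. If $N_B<N_0$, omit the filters and $-\mathbf G$, as before.

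Each transmitter decodes as node $C$ did. For this, replace $N_C$ by $\max_jN_j$ in the choice of $\ell$ and in the decoding conditions, and let $\kappa$ bound the outputs of all $k$ filters. All power constraints eventually hold. The coefficients of $\mathbf T$ sum to $\sqrt{P_0}$, and $\det\Gamma$ is still given by (13). So the analysis at nodes $B$ and $D$ is unchanged, and (25) follows.

**4) Decoding-based codes.** Let $N_m=\min\{N_D,N_1,\dots,N_k\}$. Form a new channel in which each of $\mathbf Z_D,\mathbf Z_1,\dots,\mathbf Z_k$ is a common white Gaussian noise $\mathbf Z'$ of variance $N_m$ plus an independent white Gaussian remainder. Choose the remainders so that each noise keeps its original variance.

The joint law of the messages and any one secondary input is unchanged. So the powers are unchanged, and each input still equals the same function of the messages with probability tending to one.

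In both channels, the error probability at node $D$ is within $o(1)$ of its value when those functions are sent. That value depends only on the marginal law of $\mathbf Z_D$. Node $B$ is unaffected. The codes are therefore reliable on the new channel.

The new channel satisfies (★) with $\mathbf U=\mathbf S+\mathbf Z'$ and with $N_m$ in place of $N_0$. Applying (27) to it gives (26). $\square$

We return to one secondary transmitter and to the geometry of [1], in which node $B$ is far from the other nodes. In the following regime, Theorem 2 covers every primary rate, and the link from $C$ to $B$ need not be zero.

**Corollary 1.** *For every $\varepsilon>0$ there is a $K'$, depending only on $\varepsilon$ and $N_C/N_D$, with the following property. If*

$$N_B\ge K'N_D,\qquad K'N_D\le Q\le P/K',\qquad c^2P\le Q/K',$$

*then the capacity region is within $\varepsilon$, in each coordinate, of the region*

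$$R_1\le C\Big(\frac Q{N_B}\Big),\qquad R_2\le C\bigg(\frac{P}{N_D+N_0(e^{2R_1}-1)}\bigg). \tag{28}$$

*Proof:* If $R_1\le C(Q/N_B)$, then $q\le QN_0/N_B\le Q/K'$. So $N_D\le N\le2Q/K'$, and (16) holds with $K=K'/2$. For $K'\ge2$ we have $N\le Q$, and hence $\bar R_2\ge C(P/N)$. Theorem 2(b) gives the inner bound.

For the outer bound, the signal power at node $B$ is at most $(\sqrt Q+|c|\sqrt P)^2$. Together with (6), this shows that an achievable pair violates each inequality in (28) by at most $\log(1+1/\sqrt{K'})$. The bound on $R_2$ in (28) is decreasing in $R_1$. So lowering both rates by this amount, but not below zero, gives a point of (28). $\square$

Thus, in this regime, as the primary rate approaches $C(Q/N_B)$ the secondary capacity has the form $C(P/(\mu Q+N_D))$ found in [1] for noncausal observations, up to a vanishing gap. With equal physical noise levels, the residual fraction of the interference power is

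$$\mu=\frac{N_0}{N_B}=\frac{h_{AB}^2}{h_{AC}^2+h_{AD}^2}.$$

### D. Numerical Results

Let $k=1$, $c=0$ and $N_B=N_C=N_D=1$. The gain over decoding-based codes already appears in a simpler scheme. Node $A$ sends only $\mathbf v\boldsymbol\Theta$, which node $B$ decodes directly. Node $C$ sends $\mathbf X'+H\mathbf M$ and decodes nothing.

For the two-symbol waveform (14), $Q=20$ and $R_1=\frac14\log41$. The filter uses power $40/9$. With $P=10^4$ and $P'=P-40/9$,

$$R_1+R_2=\frac14\log\frac{41\det(P'I+\Gamma)}{25}>\frac12\log12800 .$$

By (26), no decoding-based code exceeds $\frac12\log10916$ on this channel.

For general $a$ and $\ell$, take $Q=\|\mathbf v\|^2/\ell$ and let $P\to\infty$. The sum rate of this simple scheme then exceeds (26) by $\frac12\log g$, where

$$g=\frac{2}{a^2+1}\Big(\frac{a^{2\ell}+1}{2}\Big)^{1/\ell}.$$

The table lists $g$ in dB. By (27), no scheme can gain more than 3.01 dB.

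| | $\ell=2$ | $\ell=4$ | $\ell=8$ | $\ell\to\infty$ |
|---|---|---|---|---|
| $a=3$ | 1.07 | 1.80 | 2.18 | 2.55 |
| $a=10$ | 1.46 | 2.21 | 2.59 | 2.97 |

Short waveforms give a substantial part of the gain. The last part is expensive, since the power of the waveform grows exponentially with $\ell$. Accordingly, the constant $K$ from our proof grows rapidly as $\varepsilon\to0$. Theorem 2 also does not determine the boundary of the capacity region at the two ends of the range (16), where $Q/N$ is bounded or is comparable to $P/N_D$.
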